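# LLM Detection Generically Backfires Whenever It Is Gamed: Exact Conditions for Increased LLM Usage

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions often adopt LLM detectors to discourage LLM use. Jagadeesan, Hashimoto and Kleinberg (2026) showed that a detector can *backfire*, leading some users to delegate more work to the LLM. Their theorem assumes separable quality and costs, a threshold on one attribute, a large penalty, and a condition on costs whose necessity they establish for linear quality. We give a necessary and sufficient condition that holds at every penalty and allows non-separable quality and costs, noisy detectors, and several detected attributes. In their model, it identifies the exact penalty above which detection backfires, and we show that false positives on human writing are not required. We then show that no special condition is needed once attributes interact. For generic costs, a detector that ignores at least two attributes backfires if and only if it makes post-processing profitable for some draft. In particular, every threshold detector backfires at every positive penalty, and some user moves from no LLM usage to full delegation. The requirement of two ignored attributes is tight.

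## 1 Introduction

A school or a conference that penalizes LLM-generated text usually hopes that authors will write more of it themselves. Authors have another option, which is to edit a draft until the detector accepts it. An author who expects to edit may divide the work differently between herself and the LLM.

Jagadeesan, Hashimoto and Kleinberg [2026], henceforth JHK, modeled this joint decision. Their main theorem gives a condition under which a sufficiently large penalty makes some user rely on the LLM more. They also give a necessary condition, which they note matches the sufficient one for linear quality. From it they derive safe cases, such as detection of an attribute that improves quality.

These results do not say whether a given penalty backfires. They also leave open whether the safe cases survive when the cost of editing one attribute depends on the others. JHK name separability and exact knowledge of the detection boundary among the assumptions to be relaxed.

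In this work, we answer both questions in a model without those two assumptions (Section 2).

- **Exact condition:** A detector backfires exactly when the burden it imposes falls along a direction in which the detected attributes rise and quality does not (Theorem 1). Whenever any user increases usage, some user goes from no usage to full delegation.

- **Critical penalty:** In the JHK model, backfiring occurs if and only if the penalty exceeds an explicit value $\beta^*$. Their two conditions are equivalent for every concave quality function (Theorem 2). If quality is nonlinear in an undetected attribute, the same $\beta^*$ applies to users whose human and LLM outputs are both classified correctly (Theorem 3).

- **Generic costs:** Suppose that at least two attributes are undetected and that quality depends on the undetected attributes. After an arbitrarily small random perturbation of the costs, almost surely *every* detector that is gamed backfires (Theorem 4). This holds even if the detector is designed with full knowledge of the perturbed costs. It can fail with only one undetected attribute (Proposition 1).

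The last result is our main contribution. For generic costs, it removes both the condition and the large penalty from JHK's theorem, and it strengthens the conclusion.

### 1.1 Related Work

**LLM detection and strategic classification.** JHK is the closest work. We take from it the model, the reduction of the user's problem to a choice of work allocation, and the device of setting the production cost to cancel a marginal quality loss. Their model builds on gaming in strategic classification [Hardt et al., 2016]; see also Kleinberg and Raghavan [2020] on which efforts a classifier rewards. Braverman and Garg [2020] study noisy classifiers, and Ebrahimi and Franceschetti [2026] study audits that deter gaming.

**Deterrence and avoidance.** It is known in law and economics that harsher sanctions can increase offending when offenders invest in avoidance [Stanley, 1995; Nussim and Tabbach, 2008]. Theorem 4 shows that, with enough attributes, this generically happens for some user under every penalty schedule that induces avoidance. The necessity half of Theorem 1 is a standard revealed-preference argument from monotone comparative statics [Milgrom and Shannon, 1994].

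**Generic impossibility.** Jehiel et al. [2006] rule out ex post implementation for generic valuations by showing that it forces identities between derivatives. Theorem 4 is in the same spirit. Our notion of genericity is modeled on prevalence [Hunt et al., 1992], and combining a covering argument with polynomial perturbations follows Sauer et al. [1991]. To handle all detectors at once, we use the change of variables of Minty [1962], which McCann et al. [2012] applied to optimal transport.

## 2 Model

We keep JHK's users and decisions, and enlarge their classes of detectors, quality functions and costs.

### 2.1 Output Detection and Quality

An output is a vector $z\in\mathbb R^D$, and its quality $Q(z)$ is concave and continuously differentiable. The first $d$ coordinates are the *detected attributes*, where $1\le d\le D$. We write $x'\succ x$ if $x'_i>x_i$ for all $i\le d$.

We identify a *detector* with its expected penalty $P(z)=p(z_1,\dots,z_d)$. Here $p:\mathbb R^d\to[0,\infty)$ is lower semicontinuous and nondecreasing in each coordinate. The *threshold detector* $(\beta,\nu)$ is $P(z)=\beta\cdot 1[z_1>\nu]$, with $\beta>0$. Other examples are graded sanctions and noisy detectors such as $P(z)=\beta\Pr[z_1+\dots+z_d+\text{noise}>\nu]$.

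### 2.2 User Types

A type $\mathbf t=(h,\ell,\gamma)$ consists of a human-generated output $h$, an LLM-generated output $\ell\succ h$, and an extra cost $\gamma\ge0$ of working without the LLM. For $d=1$, this is JHK's type space.

### 2.3 User Workflow Decisions

**Work allocation and post-processing.** A user who delegates a fraction $\alpha\in[0,1]$ obtains the *draft* $m(\alpha)=(1-\alpha)h+\alpha\ell$. She can apply an *edit* $e\in\mathbb R^D_{\ge0}$ to a draft $x$, producing $x-e$ at a finite cost $C(x,x-e)\ge0$. The *net cost* of the edit includes the change in quality:
$$k(x,e)=C(x,x-e)+Q(x)-Q(x-e).$$
We make two assumptions.

- **(G1)** The function $k$ is continuous, $k(x,0)=0$, and $k(x,e)>0$ for $e\neq0$.
- **(G2)** As $|e|\to\infty$, $k(x,e)\to\infty$ uniformly for $x$ in compact sets.

**Utility-optimization.** The user chooses $\alpha$ and $z\le m(\alpha)$ to maximize
$$Q(z)-P(z)-\gamma(1-\alpha)-C(m(\alpha),z).$$
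Define the *burden* of the detector on a draft by
$$B(x)=\min_{e\ge0}\{k(x,e)+P(x-e)\}.$$
The minimum is attained and $B$ is continuous (Lemma 1). The user therefore maximizes
$$W(\alpha)-B(m(\alpha)),\qquad\text{where } W(\alpha)=Q(m(\alpha))-\gamma(1-\alpha).$$
Following JHK, her usage $\alpha^{\mathbf t}(P)$ is the smallest maximizer. Without a detector the burden is zero, so her usage $\alpha^{\mathbf t}(\emptyset)$ is the smallest maximizer of $W$.

We use three terms for detectors.

- A detector **backfires** if $\alpha^{\mathbf t}(P)>\alpha^{\mathbf t}(\emptyset)$ for some type.
- It **backfires robustly** if, for every $\eta>0$, a nonempty open set of types has $\alpha^{\mathbf t}(\emptyset)=0$ and $\alpha^{\mathbf t}(P)>1-\eta$.
- It is **gamed** if $B(x)<P(x)$ for some draft $x$, so that editing this draft is strictly better than submitting it.

### 2.4 The Separable Model

In the *separable model*, $d=1$, $Q(z)=\sum_iQ_i(z_i)$ and $C(x,z)=\sum_iC_i(x_i,z_i)$. The components are twice continuously differentiable, $C_i(s,s)=0$, and $C_1(s,r)$ is nondecreasing in $s$.

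This includes every finite-cost instance of JHK. Their assumptions (A1) and (A3) give (G1), (A5) gives (G2), and (A2) gives the monotonicity. We omit their case of infinite costs, where they prove that backfiring is impossible.

## 3 Impact on LLM Usage

The penalty always rises weakly with LLM usage. The burden need not, because a draft with higher detected attributes may have a lower net cost of repair. We show exactly when users can exploit this.

### 3.1 Exact condition for increase in LLM usage

Call a pair of drafts $(x,x')$ a *descent* if
$$x'\succ x,\qquad \nabla Q(x)\cdot(x'-x)\le0,\qquad B(x')<B(x).$$
The descent is *strict* if the middle inequality is strict.

**Theorem 1.** *Fix $Q$, $C$ and a detector $P$. The following are equivalent.*

1. *The detector backfires.*
2. *There is a descent.*
3. *Some type has $\alpha^{\mathbf t}(\emptyset)=0$ and $\alpha^{\mathbf t}(P)=1$.*

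*If there is a strict descent, then the detector backfires robustly.*

The middle inequality appears because delegating saves production costs. A user stops short of full delegation only where more delegation would not improve quality.

**Proof sketch of Theorem 1.** A user who increases usage gains nothing in $W$, so her burden must fall. Conversely, cut a descent into $n$ equal pieces. On each piece, choose the production cost that makes the user marginally indifferent at its start. The losses caused by the curvature of $Q$ sum to $O(1/n)$, while the falls in burden sum to a positive constant. The fall therefore exceeds the loss on some piece. The proof is in Appendix B.1.

### 3.2 The critical penalty in the separable model

Fix $\nu$. For $s>\nu$, let
$$H(s)=\max_{r\le\nu}\{Q_1(r)-C_1(s,r)\},\qquad K(s)=Q_1(s)-H(s),$$
and put $K(s)=0$ for $s\le\nu$. Thus $K$ is the net cost of passing the detector. Editing undetected coordinates is wasteful in the separable model, so the threshold detector has $B(x)=\min\{\beta,K(x_1)\}$.

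JHK's Theorem 1 shows backfiring for all sufficiently large $\beta$ if
$$H(u)-H(l)>Q_1'(l)(u-l)\quad\text{for some }u>l>\nu. \tag{1}$$
Their Theorem 2 shows that backfiring requires
$$H(u)-H(l)>Q_1(u)-Q_1(l)\quad\text{for some }u>l>\nu. \tag{2}$$
Define, with $\inf\emptyset=\infty$,
$$\beta^*=\inf\{K(u):\ K(l)>K(u)\text{ for some }l\text{ with }\nu<l<u\}.$$

**Theorem 2.** *In the separable model, fix $\nu$.*

1. *The threshold detector $(\beta,\nu)$ backfires if and only if $\beta>\beta^*$. In that case it backfires robustly.*
2. *For every $\beta_0>\beta^*$, a single type has usage $0$ without the detector and usage $1$ at every penalty $\beta\ge\beta_0$.*
3. *Conditions (1) and (2) are each equivalent to $\beta^*<\infty$.*

**Proof sketch of Theorem 2.** The function $\min\{\beta,K\}$ fails to be nondecreasing exactly when $\beta>\beta^*$. Since $H$ is nonincreasing, a fall in $K$ forces a fall in $Q_1$. The quality requirement in Theorem 1 is then met automatically. See Appendix B.2.

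In the separable model, thresholds are also the worst case among all detectors.

**Corollary 1.** *In the separable model, if no threshold detector backfires, then no detector backfires.*

**Implications for institutions.** With separable costs, the safe penalties are exactly those up to $\beta^*$. JHK's safe cases with finite costs remain safe when the detector is noisy or its boundary is uncertain.

### 3.3 Increase in LLM usage without false positives

The users constructed by JHK have $h_1>\nu$, so the detector flags their unaided writing. One might hope to protect users by avoiding such errors. This is not enough.

**Theorem 3.** *In the separable model, suppose that $Q_i$ is not affine for some $i\ge2$. Fix $\nu$ and $\beta_0>\beta^*$. There is $u>\nu$ such that, for all $a\le\nu$ and $b\ge u$, some type with $h_1=a$ and $\ell_1=b$ strictly increases its usage at every penalty $\beta\ge\beta_0$.*

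Some curvature is necessary. If $Q$ is affine, then baseline usage is $0$ or $1$. A user with baseline usage $0$ and $h_1\le\nu$ bears no burden and keeps her choice.

**Proof sketch of Theorem 3.** We construct a user who prefers a mixture of human and LLM work, with her draft at a point where $K$ is falling. The detector pushes her toward more delegation. Curvature in the undetected attribute makes a retreat toward unaided writing too costly. See Appendix B.3.

## 4 Impact of Non-Separable Costs

Separability means that the effort needed to remove a stylistic marker is unaffected by, say, the length or technical density of a document. We show that the safe cases depend on this holding exactly.

For a function $\psi:\mathbb R^{2D}\to[0,\infty)$, define perturbed costs by
$$C_\psi(x,x-e)=C(x,x-e)+\psi(x,e)\,k(x,e).$$
Their net cost is $(1+\psi)k$. If $\psi$ is continuous, then (G1) and (G2) still hold. Call $\psi$ a *unit perturbation* if it is twice continuously differentiable and if it and its first and second partial derivatives are bounded by $1$ in absolute value.

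Call $(Q,C)$ *regular* if both functions are twice continuously differentiable (up to the boundary, for $C$) and $(\partial_iQ)_{i>d}\ne0$ on a dense set. A separable model is regular whenever some $Q_i$ with $i\ge2$ is not constant on any interval.

**Theorem 4.** *Let $D\ge d+2$. There is a random unit perturbation $\psi$, with a distribution depending only on $D$, such that the following holds. For every regular $(Q,C)$ and every $\varepsilon>0$, with probability one the costs $C_{\varepsilon\psi}$ satisfy, simultaneously for all detectors $P$,*
$$P\text{ backfires}\iff P\text{ is gamed}.$$
*Moreover, every gamed detector backfires robustly and moves some type from usage $0$ to usage $1$. In particular, this holds for every threshold $\nu$ and every penalty $\beta>0$.*

*When $d=1$, one can take $\psi$ from a finite-dimensional family of real-analytic functions.*

The exceptional null event does not depend on the detector. An institution therefore cannot escape the conclusion by tailoring its penalty schedule to the costs.

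**Proof sketch of Theorem 4.** With two undetected attributes, each draft has a direction that changes neither the detected attributes nor, to first order, quality. If the detector is safe, the cost of an optimal edit must be stationary in this direction. The difficulty is that the institution chooses a whole function $p$, and could try to steer every draft to an edit with this property.

To rule this out, take a grid of mesh $1/n$ in a region of drafts that are edited. Label each draft by its final detected attributes and by the marginal costs of the detected attributes that it edits. Whatever $p$ is, optimality allows only $O(n^d)$ labels at this resolution. Many groups of $d+1$ drafts thus share a label. Together with stationarity, each group gives a coincidence among derivatives of the costs that can be stated without reference to $p$. For random costs, the expected number of such coincidences is too small by a factor of order $n$. Appendix C gives the proof.

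**Illustrative example.** The following instance starts from one of JHK's safe cases.

**Example 1.** Let $D=3$, $d=1$ and $Q(z)=z_1+z_2$, so the detected attribute improves quality. Let $z_3$ measure irregular formatting, which makes revision slower. With $\sigma$ the logistic function, set
$$C(x,x-e)=(1+\varepsilon\sigma(x_3))(e_1+e_2+e_3).$$
A threshold detector has
$$B(x)=\min\{\beta,\ (2+\varepsilon\sigma(x_3))(x_1-\nu)_+\}.$$
For $\varepsilon=0$ there is no descent. For $\varepsilon>0$, take $0<s<\beta/(2+\varepsilon)$ and a small $\eta>0$. Then $(\nu+s,0,1)$ and $(\nu+s+\eta,-2\eta,0)$ form a strict descent. At every threshold and penalty, some author switches to the LLM because its drafts are easier to revise.

**Tightness.** The dimension requirement cannot be lowered for any $d$.

**Proposition 1.** *Let $D=d+1$. There is a regular $(Q,C)$ such that, for every unit perturbation $\psi$, no detector backfires under $C_\psi$, although every threshold detector is gamed.*

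**Implications for institutions.** For generic costs with net cost $k$, a detector is safe for all users exactly when
$$P(x)-P(x-e)\le k(x,e)\quad\text{for all drafts }x\text{ and edits }e.$$
The expected sanction must grow slowly enough that evasion never pays. A hard threshold cannot meet this requirement, however small its penalty and whichever attribute it uses.

## 5 Discussion

We characterized when a detector increases some user's LLM usage. With separable costs and a threshold detector, the answer is a single critical penalty. With generic costs and two undetected attributes, a detector has this effect precisely when it is gamed.

**Model discussion and limitations.** Like JHK's theorem, our results concern the existence of users in a rich type space. They do not imply that average usage rises in a given population. The affected users may have similar human and LLM outputs, and there may be few of them when the perturbation is small. We also retain the assumption that editing costs depend on the draft and not on who wrote it. Bounding the affected share of a realistic population is a natural next question.

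## Appendix A: Key objects and auxiliary lemmas

**Lemma 1.** *The minimum defining $B$ is attained, and $B$ is continuous. Every threshold detector is gamed.*

*Proof.* The objective $k(x,e)+P(x-e)$ is jointly lower semicontinuous. At $e=0$ it equals $P(x)$, which is locally bounded because $P$ is monotone. By (G2), for $x$ in a compact set we may restrict $e$ to a fixed compact set. Hence the minimum is attained and $B$ is lower semicontinuous.

Let $x_n\to x$, let $e$ be optimal at $x$, and put $z=x-e$. The edits $e_n=(x_n-z)_+$ converge to $e$ and satisfy $x_n-e_n\le z$. Thus $B(x_n)\le k(x_n,e_n)+P(z)\to B(x)$, which proves upper semicontinuity.

For a threshold detector, consider the draft $(\nu+s,0,\dots,0)$ and the edit $(s,0,\dots,0)$. The edit saves $\beta$, and its net cost tends to $0$ as $s\downarrow0$. ∎

**Lemma 2.** *In the separable model, $K$ is locally Lipschitz on $(\nu,\infty)$. If $\beta_0>\beta^*$, then there are $u>l>\nu$ such that $K(l)>K(u)$, and such that $K<\beta_0$ and $Q_1'<0$ throughout $[l,u]$.*

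*Proof.* For $s$ in a compact subinterval of $(\nu,\infty)$, (G2) confines the maximizers defining $H(s)$ to a compact set. So $H$ is locally a maximum of uniformly Lipschitz functions, and $K=Q_1-H$ is locally Lipschitz.

By the definition of $\beta^*$, there are $u>l'>\nu$ and $c$ with $K(u)<c<\min\{K(l'),\beta_0\}$. Let $l_0$ be the largest point of $[l',u]$ with $K(l_0)=c$. Then $K<c$ on $(l_0,u]$.

The function $H$ is nonincreasing because $C_1(s,r)$ is nondecreasing in $s$. Since $Q_1=K+H$, we have $Q_1(s)<Q_1(l_0)$ for $s\in(l_0,u]$. Concavity gives $Q_1'(s)<0$ there. Take $l>l_0$ close enough to $l_0$ that $K(l)>K(u)$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 1

Statement 3 clearly implies statement 1.

**1 implies 2.** Suppose $a=\alpha^{\mathbf t}(\emptyset)<b=\alpha^{\mathbf t}(P)$. By the tie-breaking rule,
$$W(b)-B(m(b))>W(a)-B(m(a)).$$
Since $W(a)\ge W(b)$, we get $B(m(b))<B(m(a))$. Since $a<1$ maximizes $W$, we have $W'(a)\le0$. That is, $\nabla Q(m(a))\cdot(\ell-h)\le-\gamma\le0$. So $(m(a),m(b))$ is a descent.

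**2 implies 3.** Let $(x,x')$ be a descent. Write $x(s)=x+s(x'-x)$, $f(s)=Q(x(s))$ and $b(s)=B(x(s))$. On $[0,1]$, $f'$ is nonincreasing and nonpositive. Choose $n$ with
$$\frac{f'(0)-f'(1)}{n}<b(0)-b(1),$$
and let $s_j=j/n$. By concavity,
$$f(s_{j+1})-f(s_j)-\frac{f'(s_j)}n\ \ge\ \frac{f'(s_{j+1})-f'(s_j)}n.$$
Summing over $j$ gives
$$\sum_{j=0}^{n-1}\Big[f(s_{j+1})-f(s_j)-\frac{f'(s_j)}n+b(s_j)-b(s_{j+1})\Big]>0.$$

Fix $j$ whose term is positive. Let $g=-f'(s_j)\ge0$ and $F(s)=f(s)+gs-b(s)$, so that $F(s_{j+1})>F(s_j)$. If the descent is strict, then $g>0$. In that case, decrease $g$ slightly so that $0<g<-f'(s_j)$ while $F(s_{j+1})>F(s_j)$ still holds.

Let $s^*$ be the smallest maximizer of $F$ on $[s_j,s_{j+1}]$. Then $s^*>s_j$, and
$$h=x(s_j),\qquad \ell=x(s^*),\qquad \gamma=g\,(s^*-s_j)$$
is a valid type. It has $W'(0)=(s^*-s_j)(f'(s_j)+g)\le0$, so its baseline usage is $0$. With the detector, its objective is $F(s_j+\alpha(s^*-s_j))$ plus a constant. This is uniquely maximized at $\alpha=1$.

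**Robustness.** For a strict descent, the constructed type has $\gamma>0$ and $W'(0)<0$. Both inequalities, and $\ell\succ h$, hold in a neighborhood of $\mathbf t$. Baseline usage is $0$ throughout that neighborhood.

The objective with the detector is jointly continuous in $\alpha$ and the type. If $\mathbf t_n\to\mathbf t$, every limit point of $\alpha^{\mathbf t_n}(P)$ therefore maximizes the objective of $\mathbf t$, and so equals $1$. Hence usage exceeds $1-\eta$ in a small enough neighborhood. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Suppose the detector backfires. Theorem 1 gives $l<u$ with $\min\{\beta,K(u)\}<\min\{\beta,K(l)\}$. Then $K(u)<\beta$ and $K(l)>K(u)\ge0$, which also forces $l>\nu$. Thus $\beta^*\le K(u)<\beta$.

Conversely, let $\beta_0>\beta^*$ and take $[l,u]$ from Lemma 2. For every $\beta\ge\beta_0$, we have $B(x)=K(x_1)$ on the segment from $(l,0,\dots,0)$ to $(u,0,\dots,0)$. Its endpoints form a strict descent. The construction in Appendix B.1 uses $B$ only on this segment, so one type works for all $\beta\ge\beta_0$. This proves parts 1 and 2.

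Condition (2) says that $K(l)>K(u)$ for some $u>l>\nu$, which is equivalent to $\beta^*<\infty$. Condition (1) implies (2) by concavity. Finally, suppose $\beta^*<\infty$ and consider the type just constructed, which has $\ell_1>h_1>\nu$. It strictly prefers $\alpha=1$ to $\alpha=0$ under detection, and it has $W'(0)\le0$. These two facts give
$$H(\ell_1)-H(h_1)>-\gamma\ge Q_1'(h_1)(\ell_1-h_1),$$
which is (1). ∎

*Proof of Corollary 1.* Write $K_\nu$ for $K$ at threshold $\nu$. By Theorem 2, the hypothesis makes every $K_\nu$ nondecreasing on $\mathbb R$. We claim that every detector satisfies
$$B(x)=\inf_\nu\{K_\nu(x_1)+p(\nu)\}.$$
The user can reach a point with first coordinate at most $\nu$ at net cost $K_\nu(x_1)$, and then pays at most $p(\nu)$. This proves "$\le$". Taking $\nu$ to be the first coordinate of an optimal final output proves "$\ge$". Hence $B$ is a nondecreasing function of $x_1$, and there is no descent. ∎

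### B.3 Proof of Theorem 3

Take $[l,u]$ from Lemma 2. Since $K$ is Lipschitz there and $K(l)>K(u)$, it has a negative derivative at some $s_0\in(l,u)$. Choose $\eta>0$ such that $K\ge K(s_0)$ on $[s_0-\eta,s_0]$.

Assume without loss of generality that $Q_2$ is not affine, and choose $w$ with $Q_2''(w)<0$. The function
$$\Gamma(v)=Q_2(w)+Q_2'(w)v-Q_2(w+v)$$
is convex, zero at $0$ and positive elsewhere. It therefore tends to infinity with $|v|$. Choose $M\ne0$ such that $MQ_2'(w)\le0$ and $\Gamma(v)>\beta_0$ for all $|v|\ge|M|\eta$. Define
$$x(s)=(s,\ w+M(s-s_0),\ 0,\dots,0),\qquad g=-Q_1'(s_0)-MQ_2'(w)>0.$$
Consider the type $h=x(a)$, $\ell=x(b)$, $\gamma=g(b-a)$, and parametrize its drafts by $s=a+\alpha(b-a)$.

**Utility without the detector.** Up to a constant, the objective is $V(s)=Q(x(s))+gs$. Concavity of $Q_1$ gives
$$V(s_0)-V(s)\ge\Gamma(M(s-s_0)).$$
So $s_0$ is the unique maximizer.

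**Utility under detection.** Let $\beta\ge\beta_0$. The objective is $V(s)-\min\{\beta,K(s)\}$, and it equals $V(s_0)-K(s_0)$ at $s_0$.

- For $s\le s_0-\eta$, it is at most $V(s)<V(s_0)-\beta_0<V(s_0)-K(s_0)$.
- For $s\in[s_0-\eta,s_0]$, we have $V(s)\le V(s_0)$, and the burden is at least $K(s_0)$.
- At $s_0$, its derivative is $-K'(s_0)>0$.

Every maximizer is therefore strictly larger than $s_0$. ∎

## Appendix C: Proofs for Section 4

### C.1 The random perturbations

All coefficients $a$ below are independent and uniform on $[0,1]$. We write $y=(x,e)\in\mathbb R^{2D}$.

**Multiscale perturbation.** Fix a smooth $\chi:\mathbb R^{2D}\to[0,1]$ that equals $1$ on $[-1,1]^{2D}$ and vanishes outside $(-2,2)^{2D}$. Let
$$\psi(y)=c\sum_{j\ge1}\frac{4^{-j}}{j^2}\sum_{w\in\mathbb Z^{2D}}\chi(2^jy-w)\sum_{i=1}^{2D}a_{j,w,i}\,(2+2^jy_i-w_i).$$
Every term is nonnegative, and the supports at each scale have bounded overlap. The contribution of scale $j$ has derivatives of orders $0$, $1$ and $2$ bounded by $O(j^{-2})$. For a small constant $c=c(D)>0$, every realization is thus a unit perturbation.

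**Polynomial perturbation, for $d=1$.** With $\sigma$ the logistic function, let
$$\psi(y)=c\sum_\mu a_\mu\,\mu(\sigma(y_1),\dots,\sigma(y_{2D})),$$
where $\mu$ ranges over the monomials of degree at most $3$. This is also a unit perturbation for a small $c=c(D)>0$.

We treat both choices together. Write $\tilde k=(1+\varepsilon\psi)k$. Until Appendix C.6, burdens and optimal edits refer to $\tilde k$. Call a realization of $\psi$ *exceptional* if some gamed detector has no strict descent. We will show that the exceptional realizations lie in a null set.

### C.2 Localization and optimality conditions

For $S\subseteq[D]$ and an integer $R\ge2$, let
$$E_{S,R}=\{e:\ 1/R\le e_i\le R\text{ for }i\in S,\quad e_i=0\text{ for }i\notin S\}.$$
A *window* is a triple $(X,S,R)$ in which $S$ meets $[d]$ and $X\subset\mathbb R^D$ is a nondegenerate closed axis-parallel cube with rational vertices on which $(\partial_iQ)_{i>d}\ne0$. There are countably many windows.

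**Lemma 3.** *For every realization and every gamed detector, there is a window $(X,S,R)$ such that each $x\in X$ has an optimal edit in $E_{S,R}$.*

*Proof.* Since $P-B$ is lower semicontinuous, the set $\{B<P\}$ is open and nonempty. By regularity, so is its subset $G$ on which $(\partial_iQ)_{i>d}\ne0$. An optimal edit at a point of $G$ must change a detected attribute.

The set of drafts with an optimal edit in $E_{S,R}$ is closed. This follows from compactness of $E_{S,R}$, lower semicontinuity of the objective and continuity of $B$. These countably many closed sets, with $S$ meeting $[d]$, cover $G$. By the Baire category theorem, one of them contains an open ball within $G$, and hence a suitable cube. ∎

Fix a window, and put
$$I=S\cap[d],\qquad J=S\setminus I,\qquad Y=X\times E_{S,R}.$$
We view $Y$ as a box in $\mathbb R^{D+|S|}$. Let $L$ bound the norms of the gradient and Hessian of $\tilde k$ on $X\times[0,R+1]^D$, over all realizations. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the window and on $D,Q,C,\varepsilon$, but not on the realization or the detector.

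Since $D-d\ge2$, for each $x\in X$ we can fix a unit vector $\tau(x)$ whose first $d$ coordinates vanish and which satisfies $\nabla Q(x)\cdot\tau(x)=0$. This choice depends only on $Q$. For $y=(x,e)\in Y$, define
$$r(y)=(x_i-e_i)_{i\le d},\qquad \lambda(y)=\nabla_{e_I}\tilde k(y),\qquad \Phi(y)=\big(\tau(x)\cdot\nabla_x\tilde k(y),\ \nabla_{e_J}\tilde k(y)\big).$$
Call $y$ *optimal* if $e$ is an optimal edit at $x$.

**Lemma 4.** *Suppose the detector has no strict descent.*

1. *Every optimal $y\in Y$ has $\Phi(y)=0$.*
2. *Let $y,y'\in Y$ be optimal. Suppose that $r(y')-r(y)$ vanishes outside $I$, and that its restriction $\Delta$ to $I$ has $\|\Delta\|_\infty\le1/R$. Then*
$$(\lambda(y')-\lambda(y))\cdot\Delta\ge-L|\Delta|^2.$$

*Proof.* For part 1, the coordinates $e_i$ with $i\in J$ are positive and do not affect the penalty. Hence $\nabla_{e_J}\tilde k(y)=0$.

Let $\mathbf 1$ be the indicator vector of $[d]$. Let $w$ be $-\nabla Q(x)$ with its first $d$ coordinates replaced by zero, so that $\nabla Q(x)\cdot w<0$. For small $\eta>0$ and either sign, the vector
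$$v=\pm\tau(x)+\eta w+\eta^2\mathbf 1$$
satisfies $v\succ0$ and $\nabla Q(x)\cdot v<0$. There is no strict descent, so $B(x+sv)\ge B(x)$ for all $s>0$.

The edit $e+s\eta^2\mathbf 1$ takes the draft $x+sv$ to an output with detected attributes $r(y)$. Therefore
$$\tilde k(x+sv,\ e+s\eta^2\mathbf 1)+p(r(y))\ \ge\ B(x+sv)\ \ge\ B(x)=\tilde k(x,e)+p(r(y)).$$
Differentiate at $s=0$ and let $\eta\downarrow0$. This gives $\pm\tau(x)\cdot\nabla_x\tilde k(y)\ge0$, which proves part 1.

For part 2, subtract $\Delta$ from the coordinates $e_I$. The resulting edit lies in $[0,R+1]^D$ and takes $x$ to an output with detected attributes $r(y')$. Optimality of $e$ and Taylor's theorem give
$$p(r(y'))-p(r(y))\ge\lambda(y)\cdot\Delta-\tfrac L2|\Delta|^2.$$
Exchanging $y$ and $y'$ gives
$$p(r(y))-p(r(y'))\ge-\lambda(y')\cdot\Delta-\tfrac L2|\Delta|^2.$$
Adding the two inequalities proves the claim. ∎

### C.3 An exceptional realization has many matches

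Let $Y_n$ be the set of points of $Y$ whose coordinates are multiples of $1/n$, and let $A=3(L+1)\sqrt D$. A *match* is an ordered tuple $(y_0,\dots,y_d)$ of distinct points of $Y_n$ such that, for every $t\in\{0,\dots,d\}$,
$$|r(y_t)-r(y_0)|\le A/n,\qquad |\lambda(y_t)-\lambda(y_0)|\le A/n,\qquad |\Phi(y_t)|\le A/n. \tag{3}$$
Let $N_n$ be the number of matches. This random variable does not depend on a detector. Put $\kappa=D+d(D-d)$.

**Lemma 5.** *Suppose some detector has no strict descent and gives each $x\in X$ an optimal edit in $E_{S,R}$. Then $N_n=\Omega(n^\kappa)$ as $n\to\infty$.*

*Proof.* There are $\Omega(n^D)$ points $x\in X$ whose coordinates are multiples of $1/n$. For each, choose an optimal $y=(x,e)\in Y$ and put $\xi(y)=\lambda(y)+(L+1)r_I(y)$. Give $x$ the label
$$\Big((x_i)_{i\in[d]\setminus I},\quad (\lfloor R\,r_i(y)\rfloor)_{i\in I},\quad (\lfloor n\,\xi_i(y)\rfloor)_{i\in I}\Big).$$
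Since $r$ and $\xi$ are bounded, there are $O(n^d)$ labels. By convexity, the number of ordered $(d+1)$-tuples of distinct drafts with a common label is
$$\Omega\big(n^d\,(n^{D-d})^{d+1}\big)=\Omega(n^\kappa).$$

If $y$ and $y'$ share a label, then Lemma 4 gives $(\xi(y')-\xi(y))\cdot\Delta\ge|\Delta|^2$. Hence
$$|r(y')-r(y)|=|\Delta|\le|\xi(y')-\xi(y)|\le\sqrt D/n,$$
and so $|\lambda(y')-\lambda(y)|\le(L+2)\sqrt D/n$. Also $\Phi=0$ at every chosen point.

Now round each coordinate $e_i$, $i\in S$, up to a multiple of $1/n$. The rounded point lies in $Y_n$ and has the same draft. Rounding changes $r$ by at most $\sqrt D/n$, and changes $\lambda$ and $\Phi$ by at most $L\sqrt D/n$ each. Every tuple with a common label thus becomes a match, and distinct tuples give distinct matches. ∎

### C.4 A random realization has few matches

For distinct points $y_0,\dots,y_d\in Y_n$ and $t\ge1$, let $\delta_t=\min_{s<t}|y_t-y_s|$.

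**Lemma 6.** *The probability that $(y_0,\dots,y_d)$ is a match is*
$$O\Big(n^{-1-|J|}\prod_{t=1}^d\delta_t^{-1/2}\,(n\delta_t)^{-1-|S|}\Big).$$

*Proof.* In this proof, gradients are taken in the $D+|S|$ coordinates of $Y$. Let $g_t=\nabla\tilde k(y_t)$. Condition (3) has two consequences.

- The projection of $g_0$ on a fixed subspace of dimension $1+|J|$ lies in a fixed ball of radius $A/n$.
- For $t\ge1$, the projection of $g_t$ on a fixed subspace of dimension $1+|S|$ lies in a ball of radius $2A/n$, whose center is determined by $g_0$.

We use the following fact. Let $a$ be uniform on a unit cube of fixed dimension, and let $T$ be a linear surjection onto $\mathbb R^q$ whose $q$ singular values are at least $\rho$. Then $Ta$ has density $O(\rho^{-q})$. Indeed, the density is the volume of a slice of the cube divided by $\sqrt{\det TT^\top}$. Composing $T$ with an orthogonal projection onto a subspace preserves the lower bound $\rho$.

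**Multiscale perturbation.** Set $\delta_0=1$. Fix $t$, and let $j$ be the smallest integer with $j\ge j_0$ and $4\sqrt{2D}\,2^{-j}\le\delta_t$, where the constant $j_0$ is chosen below. Since $Y$ is bounded, $2^{-j}$ is within constant factors of $\delta_t$.

Let $w$ be a lattice point nearest to $2^jy_t$. The function $\chi(2^jy-w)$ equals $1$ near $y_t$ and vanishes near every earlier point. Condition on all coefficients except the $a_{j,w,i}$ for which $i$ is a coordinate of $Y$. This fixes $g_0,\dots,g_{t-1}$. The vector $g_t$ is an affine function of the remaining coefficients, with matrix
$$\varepsilon c\,\frac{4^{-j}}{j^2}\Big(2^jk(y_t)\,\mathrm{Id}+\nabla k(y_t)\,b^\top\Big),\qquad b_i=2+2^j(y_t)_i-w_i\in[0,4].$$
On $Y$, $k$ is bounded away from zero and $\nabla k$ is bounded. For $j_0$ large enough, all singular values are therefore $\Omega(2^{-j}j^{-2})=\Omega(\delta_tj^{-2})$.

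By the fact above, a $q$-dimensional projection of $g_t$ lies in a given ball of radius $2A/n$ with conditional probability
$$O\big(j^{2q}(n\delta_t)^{-q}\big)=O\big(\delta_t^{-1/2}(n\delta_t)^{-q}\big).$$
The same bound holds conditionally on $g_0,\dots,g_{t-1}$ alone. Multiplying over $t$ proves the lemma in this case.

**Polynomial perturbation, $d=1$.** Write $f_a=\varepsilon\psi k$, which is linear in the coefficient vector $a$. Consider the compact set of triples $(y,y',\theta)$ with $y,y'\in Y$, $|\theta|=1$ and $y'-y=|y'-y|\,\theta$. For each triple, define the linear map
$$Ta=\Big(\nabla f_a(y),\ \int_0^1\nabla^2f_a(y+s(y'-y))\,\theta\,ds\Big).$$
It depends continuously on the triple. We claim that it is always onto $\mathbb R^{2(D+|S|)}$.

Polynomials of degree at most $3$ can have arbitrary values and gradients at two distinct points. To see this, let $u$ be an affine function equal to $0$ at one point and $1$ at the other, and use $(1-u)^2A_0+u^2A_1$ with $A_0,A_1$ affine. They can also have an arbitrary value, gradient and Hessian at one point. Both properties survive the coordinate change by $\sigma$ and multiplication by the positive function $\varepsilon ck$.

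If $y\ne y'$, the second component of $Ta$ is $(\nabla f_a(y')-\nabla f_a(y))/|y'-y|$, so the first property gives surjectivity. If $y=y'$, it is $\nabla^2f_a(y)\theta$, so the second property does. By compactness, the singular values of $T$ are uniformly bounded away from zero.

It follows that $\big(g_0,\ (g_1-g_0)/\delta_1\big)$ has a uniformly bounded density. Both components have norm at most $L$. Integrating first over the second component bounds the probability of a match by $O\big(n^{-1-|J|}(n\delta_1)^{-1-|S|}\big)$. This suffices because $\delta_1$ is bounded above. ∎

**Lemma 7.** $\mathbb E[N_n]=O(n^{\kappa-1})$.

*Proof.* We sum the bound of Lemma 6 over the tuples that satisfy the first condition in (3), which is deterministic.

Fix $y_0,\dots,y_{t-1}$ and $\delta\ge1/n$, and count the choices of $y_t$ with $\delta\le\delta_t<2\delta$. Such a point is within $2\delta$ of one of at most $d$ earlier points. Each coordinate $e_i$ with $i\in S$, and each $x_i$ with $i>d$, has $O(n\delta)$ possible values. The condition on $r$ then leaves $O(1)$ values for each $x_i$ with $i\le d$. So there are $O((n\delta)^{|S|+D-d})$ choices.

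Now sum over $\delta=1/n,\,2/n,\,4/n,\dots$, up to the diameter of $Y$:
$$\sum_{y_t}\delta_t^{-1/2}(n\delta_t)^{-1-|S|}=O\Big(n^{D-d-1}\sum_\delta\delta^{\,D-d-3/2}\Big)=O(n^{D-d-1}).$$
The last step uses $D-d\ge2$. Apply this bound for $t=d,d-1,\dots,1$, and then sum over the $O(n^{D+|S|})$ choices of $y_0$. We obtain
$$\mathbb E[N_n]=O\big(n^{D+|S|-1-|J|+d(D-d-1)}\big)=O\big(n^{\kappa-1+|I|-d}\big).$$
Since $|I|\le d$, the lemma follows. ∎

### C.5 Proof of Theorem 4

For each window, Lemma 7 and Fatou's lemma give $\liminf_n N_n/n^\kappa=0$ almost surely. There are countably many windows, so almost surely this holds for all of them. By Lemmas 3 and 5, such a realization is not exceptional.

For such a realization, every gamed detector has a strict descent. By Theorem 1, it backfires robustly and moves some type from usage $0$ to usage $1$. By Lemma 1, this applies to every threshold detector.

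A detector that is not gamed has $B=P$. Then $B(x')\ge B(x)$ whenever $x'\succ x$, so there is no descent and the detector does not backfire. ∎

### C.6 Proof of Proposition 1

Let $Q(z)=-z_D$ and
$$C(x,x-e)=e_D+\exp(x_1+\dots+x_D)\,(e_1+\dots+e_D).$$
Then $k(x,e)=\exp(\sum_ix_i)\sum_ie_i$, so (G1), (G2) and regularity hold. For a unit perturbation $\psi$ and every $i$,
$$\partial_{x_i}\big[(1+\psi)k\big]=(1+\psi+\partial_{x_i}\psi)\,k\ge0.$$
For each fixed edit, both the net cost and $P(x-e)$ are thus nondecreasing in every coordinate of $x$. The same is then true of $B$.

Since $D=d+1$, the conditions $x'\succ x$ and $\nabla Q(x)\cdot(x'-x)\le0$ force $x'\ge x$ in every coordinate. There is no descent, so by Theorem 1 no detector backfires. Threshold detectors are gamed by Lemma 1. ∎
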